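# Sharp Limits on Supervised Clustering for Trees with Independent Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Supervised clustering groups samples by their SHAP values, and is scored by the fraction $R^2$ of the model's output variance that the groups explain. Because SHAP values add up to the prediction, tight groups might be expected to score well. We determine how far this holds for a tree on independent features that tests at most $d$ distinct features on each path. Suppose the within-group variance of the SHAP vectors is at most $\delta\le 1/2$ times the output variance. For all $d$ above an absolute constant, the worst possible value of $1-R^2$ is
$$\Theta\big(\min\{1,\ d/\log^2(1/\delta)\}\big).$$
The lower bound comes from an explicit tree on many-valued features. In one instance, of depth $O(d^{3/2})$, all the SHAP values larger than $2^{-c\sqrt d}$ standard deviations together explain almost none of the output variance. On that tree, single linkage on large samples needs $2^{2^{\Omega(\sqrt d)}}$ groups, and some near-optimal $k$-means clusterings fail equally badly. The inconsistent Saabas attributions reach $R^2=1$ with one group per leaf.

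## 1 Introduction

Lundberg, Erion and Lee [1] made SHAP values fast enough to compute for a whole dataset, and proposed *supervised clustering*, which clusters these vectors in place of the raw features. They argued that good attributions produce groups with similar model outputs. On two datasets, SHAP values gave a higher $R^2$ than the path attributions of Saabas [5]. The method has since been used for subgroup discovery [2, 3, 4], but we know of no analysis of when it works.

Here we give a guarantee for independent features and show that it cannot be improved. The guarantee does not depend on the number of features or leaves, but it is only logarithmic in the tightness of the clusters. A single tree can move the information about its prediction into exponentially many, exponentially small SHAP values, which Euclidean distance barely registers.

Earlier theory concerns the cost of Tree SHAP [6], its behavior under feature dependence [7], and what attributions reveal about counterfactual behavior [8] or feature relevance [9]. Our question is whether an approximate SHAP vector reveals the prediction that it explains. The closest earlier technique is the orthogonality argument of O'Donnell and Servedio [10] for decision trees, which Lemma 1 adapts. The example borrows two standard devices: addressing functions from Boolean complexity, and masking by wide uniform noise from cryptography.

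We first review the guarantees that local accuracy provides and state the sharp rate. We then prove the upper bound and construct the example. Finally, we apply both results to $k$-means and hierarchical clustering.

## 2 Guarantees for current feature attribution methods

Throughout, the features $X_1,\dots,X_M$ are independent. A tree has binary threshold splits, $L$ leaves, and at most $d$ *distinct* features on each root-to-leaf path, so $d$ can be taken to be at most the depth. The SHAP vector $\phi(x)$ is the Shapley value of the game $S\mapsto E[f(X)\mid X_S=x_S]$. Under independence, this is what Tree SHAP computes when the covers are the population probabilities. Local accuracy says that $\sum_i\phi_i=f-Ef$.

**Definition 1.** A *clustering* $\mathcal C$ is a finite partition of the input space. For a scalar or vector function $g$, its within-cluster variance is
$$W(g)=E\,\|g-E[g\mid\mathcal C]\|^2 .$$
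The *cost* of $\mathcal C$ is the $k$-means objective $W(\phi)$. Its *score* is $R^2=1-W(f)/\operatorname{Var}f$.

If $X,X'$ are drawn independently from the same random cluster, then $E\|g(X)-g(X')\|^2=2W(g)$. Local accuracy and Cauchy–Schwarz therefore give two guarantees.

1. **Saabas.** These attributions depend only on the leaf and vanish off its path. For one tree, $W(f)$ is at most $2d$ times their within-cluster variance.
2. **SHAP.** Features off the path also receive credit, so the same argument gives only $W(f)\le M\,W(\phi)$. The number of features used can be exponential in the depth.

Call a function *pure on $S$* if it depends only on the features in $S$ and averages to zero over each one of them. The Hoeffding decomposition writes any square-integrable function as an orthogonal sum $g=\sum_S g_S$ of pure functions. Its *degree* is the largest $|S|$ with $g_S\neq0$. Degree is subadditive under products. A pure function defines a multiple of a unanimity game, which gives the known formula (see [12])
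$$\phi_i=\sum_{S\ni i}f_S/|S|. \tag{1}$$

### 2.1 The sharp rate

**Theorem 1.** *Let $f$ be a sum of trees on independent features, each testing at most $d$ distinct features per path. Let $\sigma$ be the sum of the trees' standard deviations. If $W(\phi)\le\delta\sigma^2$ with $0<\delta<1$, then*
$$W(f)\le \frac{C\,d\,\sigma^2}{\log^2(1/\delta)}$$
*for an absolute constant $C$.*

For an integer $J\geq1$, let $\hat\phi$ be $\phi$ with every entry of magnitude at most $2^{-J}$ replaced by zero.

**Theorem 2.** *For each $\varepsilon\in(0,1)$ there is a constant $C_\varepsilon$ with the following property. For all integers $d\ge C_\varepsilon$ and $J\ge1$, there is a single tree $f$ on independent finite-valued features, with $\operatorname{Var}f\ge1$, at most $d$ distinct features per path, and depth $O((d+J)(J+\log d))$, such that clustering by the exact value of $\hat\phi$ gives*
$$W(\phi)\le2^{-J}\operatorname{Var}f\qquad\text{and}\qquad 1-R^2\ge\frac{1-\varepsilon}{1+C_\varepsilon J^2/d}.$$

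For one tree, $\sigma^2=\operatorname{Var}f$. Taking $\varepsilon=1/2$ and $J=\lceil\log_2(1/\delta)\rceil$ shows that the theorems match, which gives the rate in the abstract.

## 3 Recovering predictions from approximate SHAP values

We replace the sum $\sum_i\phi_i$ by a weighted sum that discounts rarely tested features. This raises two problems:

1. The discounted part of the sum must be small.
2. Inputs in the same cluster may disagree about which features are rarely tested.

Weights that are low-degree polynomials solve the first problem. Averaging them over many scales solves the second.

### 3.1 Measuring how often a feature is tested

**Lemma 1.** *There are functions $p_i(x)\in[0,1]$ of degree at most $d$ such that $p_i$ does not depend on $x_i$, $\sum_ip_i\le d$, and $\phi_i=0$ wherever $p_i=0$. With the convention $0/0=0$,*
$$E\sum_i\phi_i^2/p_i\le\pi^2\sigma^2 .$$
*For a single tree, also $\|\phi(x)\|_1\le\pi\sqrt d\,\sup|f-Ef|$ for every $x$.*

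*Proof.* First take one tree, with $Ef=0$, and fix $x$ and $t\in(0,1)$. Put each feature in $S$ independently with probability $t$. Let $Y$ equal $x$ on $S$ and a fresh sample elsewhere. Owen's formula [11] gives
$$\phi_i(x)=\int_0^1g_i^t\,dt,\qquad g_i^t=E[f(Y)\mid i\in S]-E[f(Y)\mid i\notin S].$$

Let $\mathbf 1_i$ indicate that the path of $Y$ tests feature $i$, and put
$$p_i^t=E\mathbf 1_i,\qquad \chi_i=\frac{\mathbf 1[i\in S]-t}{\sqrt{t(1-t)}}.$$
Neither $\mathbf 1_i$ nor $(1-\mathbf 1_i)f(Y)$ depends on $Y_i$. Hence
$$E[f(Y)\chi_i\mathbf 1_i]=\sqrt{t(1-t)}\,g_i^t,\qquad E(\chi_i\mathbf 1_i)^2=p_i^t.$$

The variables $\chi_i\mathbf 1_i$ are orthogonal. Indeed, the event that both $i$ and $j$ are tested, with $i$ tested first, does not depend on $Y_j$, so $\chi_i\chi_j$ integrates to zero over it. The other order is symmetric. Bessel's inequality gives
$$\sum_i\frac{(g_i^t)^2}{p_i^t}\le\frac{Ef(Y)^2}{t(1-t)}.$$

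Let $\omega(t)=1/(\pi\sqrt{t(1-t)})$, a probability density, and set $p_i=\int p_i^t\,\omega\,dt$. By Cauchy–Schwarz,
$$\sum_i\frac{\phi_i^2}{p_i}\le\int\sum_i\frac{(g_i^t)^2}{p_i^t\,\omega}\,dt\le\pi^2\int Ef(Y)^2\,\omega\,dt .$$
Since $\sum_i\mathbf 1_i\le d$, we have $\sum_ip_i\le d$, and the $\ell_1$ bound follows by Cauchy–Schwarz. When $x$ is random, $Y$ has the law of $X$, which gives the bound in expectation. Finally, $\mathbf 1_i$ is a sum of node indicators, each involving fewer than $d$ features and none involving feature $i$. This gives the remaining properties of $p_i$.

For a sum of trees, discard the constant ones and average the functions $p_i$ with weights proportional to the trees' standard deviations. Then apply $(\sum a_\tau)^2/\sum b_\tau\le\sum a_\tau^2/b_\tau$. ∎

### 3.2 Discounting rarely tested features

For odd $n$ and $p=\sin^2\vartheta$, define the normalized Dirichlet kernel
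$$\psi_n(p)=\frac1n\sum_{|m|\le(n-1)/2}\cos 2m\vartheta=\frac{\sin n\vartheta}{n\sin\vartheta}.$$
It is a polynomial in $p$ of degree $(n-1)/2$. Using $1-\cos2m\vartheta\le2|m|\sqrt p$, we have
$$|\psi_n(p)|\le\frac1{n\sqrt p},\qquad 0\le1-\psi_n(p)\le n\sqrt p. \tag{2}$$

**Lemma 2.** $\big\|\sum_i\psi_n(p_i)\phi_i\big\|_{L^2}\le\pi\sigma\sqrt{d/n}$.

*Proof.* The function $u_i=\psi_n(p_i)\phi_i$ has degree at most $nd$. It averages to zero over feature $i$, by (1) and because $p_i$ does not depend on $x_i$. So $(u_i)_S=0$ unless $i\in S$, and
$$E\Big(\sum_iu_i\Big)^2=\sum_SE\Big(\sum_{i\in S}(u_i)_S\Big)^2\le nd\sum_iEu_i^2 .$$
By (2) and Lemma 1, $\sum_iEu_i^2\le\pi^2\sigma^2/n^2$. ∎

### 3.3 Proof of Theorem 1

For an integer $J\ge1$, let $w=1-\frac1J\sum_{j=1}^J\psi_{3^j}$. Local accuracy and Lemma 2 give
$$\Big\|f-Ef-\sum_iw(p_i)\phi_i\Big\|_{L^2}\le\frac{2\pi\sigma\sqrt d}{J}. \tag{3}$$
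By (2), $0\le w(p)\le3^J\sqrt p$. For $0<p\le p'$, summing two geometric series gives
$$|w(p)-w(p')|\le\frac1J\sum_{j}\min\Big\{3^j\sqrt{p'},\ \frac{2}{3^j\sqrt p}\Big\}\le\frac{3\sqrt2}{J}\Big(\frac{p'}p\Big)^{1/4}\le\frac5J\sqrt{\frac{p'}{p}}. \tag{4}$$

Draw $X,X'$ independently from the same random cluster, and use primes for values at $X'$. With $\bar p_i=\max(p_i,p_i')$,
$$w(p_i)\phi_i-w(p_i')\phi_i'=w(\bar p_i)(\phi_i-\phi_i')+\big(w(p_i)-w(\bar p_i)\big)\phi_i-\big(w(p_i')-w(\bar p_i)\big)\phi_i'.$$
Sum over $i$ and apply Cauchy–Schwarz. Since $\sum_i\bar p_i\le2d$, the first terms contribute at most $3^J\sqrt{2d}\,\|\phi-\phi'\|$ in magnitude. By (4), the second terms contribute at most
$$\frac5J\sum_i\sqrt{p_i'}\,\frac{|\phi_i|}{\sqrt{p_i}}\le\frac{5\sqrt d}J\Big(\sum_i\phi_i^2/p_i\Big)^{1/2},$$
which has $L^2$ norm at most $5\pi\sigma\sqrt d/J$. The third terms are symmetric.

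Applying (3) at both $X$ and $X'$, and dividing by $\sqrt2$, we obtain
$$\sqrt{W(f)}\le\sigma\sqrt d\,\Big(3^J\sqrt{2\delta}+\frac{32}J\Big).$$
Choose $J=\lfloor\frac14\log_3(1/\delta)\rfloor$, so that $3^J\sqrt\delta\le\delta^{1/4}=O(1/\log(1/\delta))$. If this $J$ is zero, the theorem follows from $W(f)\le\sigma^2$. ∎

## 4 Hidden predictions: a tree whose large SHAP values reveal little

In the example, the main term of the prediction gives equal credit to a few randomly located features, which we call *sites*. Auxiliary terms give credits of the same size to many other sites, at a random rate that obscures the main term.

The auxiliary terms have mean zero, so they also produce credits of half the size and opposite sign. These would reveal the rate. A second level of terms, running at nearly the complementary rate, conceals them in turn. After $J$ levels, the evidence has been moved to credits of size $2^{-J}$. Every level uses about the same $\ell_1$ mass, and the budget in Lemma 1 leaves room for about $\sqrt d$ levels.

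### 4.1 Constructing the tree

Fix integers $K\ge4$, $q\ge K^5$ and $J\ge1$. Implied constants in this section are absolute. Set
$$v_j=(-\tfrac12)^j,\qquad m_j=2^jKq,\qquad Q=3m_J,\qquad P=KQ^2,\qquad b_j=2^{-j/4}/20 .$$
For $0\le j<J$, let $\zeta_j$ be uniform on $[-b_j,b_j]$, and define rates
$$\theta_0=\tfrac12+\zeta_0,\qquad\theta_j=1-\theta_{j-1}+\zeta_j .$$
These lie in $(0,1)$ because $\sum_j b_j<1/2$.

A *digit* is a uniform element of $\mathbb Z_3$. A *mask* is a uniform multiple of $2^{-J}$ in $[-q/K,q/K]$. Each feature encodes a finite tuple as one number, and all underlying random choices are independent.

1. **Sites.** There are $P$ of them. Site $s$ holds a digit $\gamma_s$.
2. **Pointers.** There are $3m_j$ at each level $j=0,\dots,J-1$. Pointer $a$ holds digits $\beta_a,\beta_a'$, a uniform site index $s_a$, and $\lceil Pu_a\rceil$, where $u_a$ is uniform on $(0,1]$.
3. **The control.** It holds a digit $\alpha$, a mask $Z$, a uniform set $T$ of $q$ site indices, and all the numbers $\lfloor P\theta_j\rfloor$.
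4. **The selector.** It holds a digit $\alpha'$, a mask $Z'$, and a list of $q$ pointer indices. Each entry is drawn by choosing a uniform level and then a uniform pointer at that level.

For a pointer $a$ at level $j$, let $h_a$ be $3\cdot2^jKJ$ times its number of appearances in the list. Then $h_a$ is an integer, $Eh_a=1$, and $Eh_a^2\le1+3\cdot2^jKJ$. Call $a$ *selected* if $h_a>0$. Put
$$r_a=\mathbf 1\big[\lceil Pu_a\rceil\le\lfloor P\theta_j\rfloor\big],\qquad\kappa_a=2+r_a,\qquad\kappa_a'=3-r_a .$$

Define $F$ on $\mathbb Z_3$ by $F(0)=1$ and $F(1)=F(2)=-\frac12$. It has mean $0$ and variance $\frac12$. Let
$$\xi_*=F\Big(\alpha+\sum_{s\in T}\gamma_s\Big),$$
$$\xi_a=v_jF(\alpha+\beta_a+r_a\gamma_{s_a}),\qquad \xi_a'=v_jF\big(\alpha+\alpha'+\beta_a'+(1-r_a)\gamma_{s_a}\big).$$
The model is
$$f=(q+1)\xi_*+Z+Z'+\sum_{a\text{ selected}}\Big[\kappa_a(\kappa_a+1)h_a\xi_a+(\kappa_a'+1)(1+\kappa_a'h_a)\xi_a'\Big]. \tag{5}$$
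The terms $\xi_a'$ prevent the selected pointers from revealing the rates.

A tree computes $f$ by reading the control, the selector, the sites in $T$, the selected pointers, and their sites. This is at most $3q+2$ features. Reading each by binary search gives depth $O((q+J)\log P)=O((q+J)(J+\log q))$.

Given everything except the digits $\beta,\beta'$, the variables $\xi_a,\xi_a'$ are independent with mean zero. So the terms of (5) are uncorrelated. Since $\sum_j3m_j4^{-j}(1+3\cdot2^jKJ)=O(K^2J^2q)$,
$$\frac{(q+1)^2}2\le\operatorname{Var}f\le\frac{(q+1)^2}2\Big(1+O\big(K^{-2}+K^2J^2/q\big)\Big). \tag{6}$$
For the same reason, whether the sum runs over all pointers or only the selected ones,
$$\Big\|\sum_a(\kappa_a+1)\xi_a\Big\|_{L^2}=O(\sqrt{Kq})=O(q/K^2). \tag{7}$$
Also $Ef=0$. Each list entry contributes $O(KJ)$ to (5), so $\sup|f|=O(KJq)$.

### 4.2 Computing its SHAP values

Split the terms of (5) by the values of $T$, $r_a$ and $s_a$, and apply (1).

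- Each piece of $(q+1)\xi_*$ is pure on the control and $q$ sites. The control and each site in $T$ receive $\xi_*$.
- Each piece of $\xi_a$ is pure on $\kappa_a$ features: the control, the pointer $a$, and the site $s_a$ if $r_a=1$. Multiplying by $h_a-1$ makes it pure on these and the selector. Writing $h_a=1+(h_a-1)$ shows that the $\kappa_a$ features each receive $(1+\kappa_ah_a)\xi_a$, and the selector receives $\kappa_a(h_a-1)\xi_a$. This holds for unselected pointers too.
- Each piece of the $\xi_a'$ term is pure on $\kappa_a'+1$ features: the control, the selector, $a$, and the site $s_a$ if $r_a=0$. Each receives $(1+\kappa_a'h_a)\xi_a'$ if $a$ is selected, and zero otherwise.

For selected $a$, let $\eta_a$ be whichever of $\xi_a,\xi_a'$ uses the site, and let $\eta_a'$ be the other. For unselected $a$, put $(\eta_a,\eta_a')=(\xi_a,\xi_a')$. The credits are then:

| | SHAP value $\phi_a$ | Credit to site $s_a$ |
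|---|---|---|
| $a$ unselected | $\eta_a$ | $r_a\eta_a$ |
| $a$ selected | $(1+3h_a)\eta_a+(1+2h_a)\eta_a'$ | $(1+3h_a)\eta_a$ |

The two remaining features have
$$\phi_{\rm control}=\sum_a\phi_a+Z+\xi_*,\qquad\phi_{\rm selector}=\sum_a\phi_a+Z'-\sum_a(\kappa_a+1)\xi_a. \tag{8}$$
At most $2Q$ entries of $\phi$ are nonzero. Hence, at every input,
$$\|\phi-\hat\phi\|^2\le\rho^2:=6Kq\,2^{-J}. \tag{9}$$

Let $\Omega=(h_a,\eta_a,\eta_a')_a$. Given everything except $\beta,\beta'$, the variables $\eta_a,\eta_a'$ are independent. At level $j$, each equals $v_j$ with probability $\frac13$ and $v_{j+1}$ otherwise. The digit $\alpha$ likewise makes $\xi_*$ independent of $h,\zeta,u,T,(s_a),Z,Z'$. Therefore
$$\xi_*,\quad\Omega,\quad(\zeta_j),\quad(u_a),\quad(T,(s_a)),\quad Z,\quad Z'\qquad\text{are mutually independent,} \tag{10}$$
and $\phi$ is a function of these variables.

### 4.3 Concealing the main term

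**Lemma 3.** *The law of $(\xi_*,\Omega,\hat\phi)$ is within total variation distance $O(K^{-1/2})$ of a law under which $\xi_*$ has the same marginal and is independent of the other two components.*

*Proof.* Let $U_j$ count the unselected level-$j$ pointers with $r_a=1$ and $\eta_a=v_j$. Let $V_j$ count those with $r_a=1$ and $\eta_a=v_{j+1}$, and put $V_{-1}=0$. For $0\le j<J$, set
$$N_j=U_j+V_{j-1}+q\,\mathbf 1[\xi_*=v_j].$$
This is the number of credits $v_j$ sent to sites, apart from those of selected pointers. We modify the joint law in three steps.

*Step 1: site locations.* The elements of $T$ and the $s_a$ are all distinct except with probability at most $Q^2/P=1/K$. Condition on this event, which by (10) affects none of the other listed variables. Credits equal to $v_J$ are erased in $\hat\phi$. So the site coordinates of $\hat\phi$ are now a uniformly random arrangement of a multiset determined by $\Omega,N_0,\dots,N_{J-1}$.

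*Step 2: masks.* The pointer coordinates are functions of $\Omega$. Shifting a mask by a multiple $y$ of $2^{-J}$ changes its law by at most $|y|K/q$ in total variation. By (7) and (10), we can therefore delete the last term of each expression in (8) at total cost $O(1/K)$.

After these two steps, $\hat\phi$ is generated from $\Omega,N_0,\dots,N_{J-1}$ and independent randomness.

*Step 3: counts.* Replace each $r_a$ in the counts by $\mathbf 1[u_a\le\theta_j]$, at cost at most $Q/P$. Let $\mathcal F_j$ be generated by $\xi_*$, $\Omega$, and the variables $\zeta,u$ of all levels below $j$. It determines $N_0,\dots,N_{j-1}$ and $N_j-U_j$. We show that $N_j$ is nearly uniform on a fixed interval given $\mathcal F_j$.

Let $A_j$ and $B_j$ count the unselected level-$j$ pointers with $\eta_a=v_j$ and $\eta_a=v_{j+1}$, respectively. Given $\mathcal F_j$, the rate $\theta_j$ is uniform on an interval of length $2b_j$. Given also $\theta_j$, the count $U_j$ is binomial with parameters $A_j,\theta_j$. The beta integral $\int_0^1\binom{A}{k}\theta^k(1-\theta)^{A-k}d\theta=1/(A+1)$ gives
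$$\Pr[N_j=k\mid\mathcal F_j]\le\frac1{2b_j(A_j+1)}\qquad\text{for every }k. \tag{11}$$

Both $A_j$ and, for $j\ge1$, $B_{j-1}$ differ by at most $q$ from a binomial variable of mean $m_j$. Put $c_0=m_0/2$ and $c_j=m_j$ for $j\geq1$. Then $c_j+m_j\zeta_j$ equals $m_0\theta_0$ for $j=0$, and $m_j(\theta_j+\theta_{j-1})$ otherwise. Binomial variance bounds give
$$E|A_j-m_j|+E|N_j-c_j-m_j\zeta_j|=O(q+\sqrt{m_j})=O(\lambda_j^2b_jm_j),$$
where $\lambda_j=2^{-j/8}K^{-1/2}$ and we used $\lambda_j^2b_jm_j=2^{j/2}q/20$.

By Markov's inequality and the uniformity of $\zeta_j$, the following hold except with probability $O(\lambda_j)$:
$$A_j\ge(1-\lambda_j)m_j,\qquad|N_j-c_j-m_j\zeta_j|\le\lambda_jb_jm_j,\qquad|\zeta_j|\le(1-\lambda_j)b_j .$$
Let $I_j$ be the set of integers within $b_jm_j$ of $c_j$. The last two conditions put $N_j$ in $I_j$. The first is $\mathcal F_j$-measurable, and makes the right side of (11) at most $(1+O(\lambda_j))/|I_j|$.

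A law whose atoms are at most $(1+\lambda)/|I|$ differs from the uniform law on $I$ by at most $\lambda$ plus its mass outside $I$. So the expected distance between the conditional law of $N_j$ and the uniform law on $I_j$ is $O(\lambda_j)$.

Replace $N_{J-1},\dots,N_0$, in that order, by independent uniform variables on these intervals. The total cost is $O(\sum_j\lambda_j)=O(K^{-1/2})$. The resulting pair $(\Omega,\hat\phi)$ is independent of $\xi_*$. ∎

### 4.4 Proof of Theorem 2

Cluster by $\hat\phi$. By (6) and (9), $W(\phi)\le\rho^2\le2^{-J}\operatorname{Var}f$.

Let $W'$ denote within-cluster variance for the finer clustering by $(\Omega,\hat\phi)$, so that $W(f)\ge W'(f)$. Apply Lemma 3 to the bounded test function $\xi_*\cdot E[\xi_*\mid\Omega,\hat\phi]$. This gives $E\big(E[\xi_*\mid\Omega,\hat\phi]^2\big)=O(K^{-1/2})$, and hence
$$W'(\xi_*)\ge\tfrac12-O(K^{-1/2}).$$

Now rewrite (5) as
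$$f=(q+1)\xi_*+\sum_{a\text{ selected}}\big[4(1+3h_a)\eta_a+3(1+2h_a)\eta_a'\big]+\Big(Z+Z'-\sum_{a\text{ selected}}(\kappa_a+1)\xi_a\Big).$$
The middle sum is a function of $\Omega$. The last bracket has $L^2$ norm $O(q/K)$ by (7). Since $\sqrt{W'}$ is a seminorm bounded by the $L^2$ norm,
$$W(f)\ge\frac{(q+1)^2}{2}\big(1-O(K^{-1/2})\big).$$
Divide by the upper bound in (6). Choose $K$ large in terms of $\varepsilon$, take $q=\lfloor(d-2)/3\rfloor$, and choose $C_\varepsilon$ large in terms of $K$. ∎

## 5 Applications

We now ask how many clusters are needed to explain a single tree. For Saabas attributions, $L$ clusters suffice, because there are at most $L$ distinct vectors. Any constant-factor $k$-means solution with $k\ge L$ then has cost zero and $R^2=1$. The standard linkage rules also reach $R^2=1$ at $L$ clusters, since they merge identical vectors first.

### 5.1 A sufficient number of clusters

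Write $\Lambda=\sup|f-Ef|^2/\operatorname{Var}f$.

**Corollary 1.** *Let $f$ be a single tree on independent features, with at most $d$ distinct features per path, and let $0<\varepsilon<1$. Every clustering whose cost is within a factor $\Gamma\geq1$ of the optimal $k$-means cost has $R^2\ge1-\varepsilon$, provided*
$$\log k\ge\Gamma\Lambda\,e^{C'\sqrt{d/\varepsilon}}\log(2L),$$
*where $C'$ is an absolute constant.*

*Proof.* We use Maurey's sampling argument [13]. Let $A=\pi\sqrt d\sup|f-Ef|$. By Lemma 1, $\phi(x)$ is a convex combination of the fewer than $2L$ vectors $\pm Ae_i$ for features $i$ used by the tree. An average of $n$ independent samples from that combination has expected squared error at most $A^2/n$. So $(2L)^n$ centers achieve cost at most $\pi^2d\Lambda\operatorname{Var}f/n$.

Take $n=\lceil\pi^2d\,\Gamma\Lambda\,e^{\sqrt{Cd/\varepsilon}}\rceil$ and apply Theorem 1. ∎

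### 5.2 The double exponential is necessary

**Corollary 2.** *Fix $\varepsilon\in(0,1)$. For all large $d$, there is a tree on independent finite-valued features with at most $d$ distinct features per path, depth $O(d^{3/2})$ and $\Lambda=O(d)$, and a number $k_0=2^{2^{\Omega(\sqrt d)}}$, such that the following hold for every $k\le k_0$. Constants may depend on $\varepsilon$, and SHAP values always use the population covers.*

1. *Some clustering with at most $k$ clusters has cost within a factor $1+\varepsilon$ of optimal and has $R^2\le\varepsilon$.*
2. *Almost surely, single linkage on all sufficiently large i.i.d. samples has empirical $R^2\le\varepsilon$ at $k$ clusters.*
3. *There is a random dataset, whose rows are dependent but each have the population law, on which single, complete, average and Ward linkage all have empirical $R^2\le\varepsilon$ at $k$ clusters. This holds with probability tending to one as $d\to\infty$.*

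*Proof.* Use the tree of Theorem 2 with $\varepsilon/8$ in place of $\varepsilon$, and with $J=\lfloor c\sqrt d\rfloor$ for a small $c=c(\varepsilon)>0$. Then clustering by $\hat\phi$, or by any function of $\hat\phi$, has $R^2\le\varepsilon/4$. The bounds on depth and $\Lambda$ follow from Section 4.1.

Put $j=\lfloor J/4\rfloor$, $\Delta=2^{-j-1}$ and $k_0=2^{\lfloor m_j/3\rfloor}$. Let $\Pi$ be the vector of SHAP values of the level-$j$ pointers. We use three facts.

- The entries of $\Pi$ are multiples of $\Delta$. So $\hat\phi$ determines $\Pi$, and SHAP vectors with different $\Pi$ are at least $\Delta$ apart.
- At least $2m_j$ of these pointers are unselected. So every value of $\Pi$ has probability at most $(2/3)^{2m_j}\le2^{-m_j}$.
- By (9), SHAP vectors with the same $\hat\phi$ are within $2\rho$ of each other, and $\rho/\Delta\to0$ as $d\to\infty$.

For the first claim, every open ball of radius $\Delta/2$ has probability at most $2^{-m_j}$. Hence the optimal cost is at least $\Delta^2/8$. Assign $x$ to the optimal center nearest to $\hat\phi(x)$. This increases the distance from $\phi(x)$ to its center by at most $2\rho$, and so increases the cost by a factor $1+o(1)$. The assignment is a function of $\hat\phi$.

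For the second claim, the sample eventually contains the whole finite support. After all merges at height at most $2\rho$, each class of $\hat\phi$ lies in one cluster. Different values of $\Pi$ are still separate, so at least $k_0$ clusters remain. Every later clustering is coarser than the clustering by $\hat\phi$, whose empirical score converges to at most $\varepsilon/4$.

For the third claim, draw $k_0$ independent values of $\hat\phi$. For each, draw a group of $g=\lceil4/\varepsilon\rceil$ inputs independently from the conditional law. Except with probability $k_0^22^{-m_j}=o(1)$, different groups have different $\Pi$. Single, complete and average linkage then complete every group before joining two groups. Ward linkage does too, because merges within a group cost at most $4g\rho^2$, while merges between groups cost at least $\Delta^2/2$.

The expected within-group variance of $f$ is
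$$(1-1/g)\,W(f)\ge(1-\varepsilon/2)\operatorname{Var}f.$$
The groups are independent and $\Lambda^2/k_0\to0$. By Chebyshev's inequality, their empirical score is at most $\varepsilon/2+o(1)$ with probability tending to one. Further merges can only lower it. ∎

## 6 Conclusion

For trees on independent features, tight SHAP clusters do explain the model's output, but only at the rate $d/\log^2(1/\delta)$, and this rate is sharp for large $d$. The corresponding rate for Saabas attributions is linear in $\delta$. The advantage in $R^2$ observed in [1] therefore cannot be turned into a general guarantee, even for one tree whose SHAP values are computed exactly.

These are worst-case results. The example uses many-valued features and large constants, and we do not claim that training produces it. The bounds match in terms of distinct features per path. In terms of depth $D$, the critical value of $\log(1/\delta)$ lies between the orders $D^{1/3}$ and $D^{1/2}$. We also leave open whether the lower bound on the number of clusters holds for exactly optimal $k$-means, or for the other linkage rules on i.i.d. samples.

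## References

[1] S. M. Lundberg, G. G. Erion and S.-I. Lee. Consistent individualized feature attribution for tree ensembles. arXiv:1802.03888, 2018.

[2] S. M. Lundberg et al. From local explanations to global understanding with explainable AI for trees. *Nature Machine Intelligence* 2, 2020.

[3] A. Cooper, O. Doyle and A. Bourke. Supervised clustering for subgroup discovery: an application to COVID-19 symptomatology. *ECML PKDD Workshops*, 2021.

[4] J. Lin and J. Fukuyama. A comparative analysis of machine learning models in SHAP analysis. arXiv:2604.07258, 2026.

[5] A. Saabas. Interpreting random forests. Blog post, 2014.

[6] P. Yu, C. Xu, A. Bifet and J. Read. Linear TreeShap. arXiv:2209.08192, 2022.

[7] G. Van den Broeck, A. Lykov, M. Schleich and D. Suciu. On the tractability of SHAP explanations. arXiv:2009.08634, 2020.

[8] B. Bilodeau, N. Jaques, P. W. Koh and B. Kim. Impossibility theorems for feature attribution. *PNAS* 121, 2024.

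[9] A spectral theory of explanations: connecting SHAP values with formal explanations. arXiv:2612.40833.

[10] R. O'Donnell and R. A. Servedio. Learning monotone decision trees in polynomial time. *SIAM Journal on Computing* 37, 2007.

[11] G. Owen. Multilinear extensions of games. *Management Science* 18, 1972.

[12] A. Herren and P. R. Hahn. Statistical aspects of SHAP: functional ANOVA for model interpretation. arXiv:2208.09970, 2022.

[13] G. Pisier. Remarques sur un résultat non publié de B. Maurey. *Séminaire d'Analyse Fonctionnelle*, 1980–1981.
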